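\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\ua}{\underline{a}}

\title{A Short Hardness Proof for Adaptive Two-stage Stochastic Programming with an Analysis of the Capacity Expansion Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{\textit{Problem Definition:}} An adaptive two-stage stochastic program lets each state variable be revised once, in a period chosen in advance. Basciftci, Ahmed and Gebraeel introduced this model, proved it NP-hard, and bounded its value in capacity expansion. We look for simpler proofs of these results.
\textbf{\textit{Methodology/results:}} A state variable can differ between two sibling nodes of the scenario tree only if it is revised in their period. Two pairs of siblings therefore express the set splitting problem, and NP-hardness follows in a few lines, with continuous variables and no auxiliary construction. The argument gives strong NP-hardness on every fixed tree that branches in two periods, and it extends to capacity expansion. We also give direct proofs of three of the four inequalities in the original bound theorem. The other inequality is false in general. We prove a sharp replacement, which equals the original whenever the lowest unit cost is available at or after the revision.
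\textbf{\textit{Managerial implications:}} Assigning revision times to substitutable resources is hard even with three scenarios. The two bounds that the original heuristics use to select these times are valid as stated.
\end{abstract}

\section{Introduction}

Multi-stage stochastic programs allow a plan to change whenever information arrives, while two-stage programs fix part of the plan at the outset. Contracts and lead times often place a planner between these extremes. For this situation, \citet{BAG} propose \textit{adaptive two-stage stochastic programming}, where every state variable has one \textit{revision point} and these points are optimized together with the plan.

Their main theorem on the general model (Theorem~2 of that paper) is that it is NP-hard. Integer variables would make such a statement immediate, so its content is that the choice of revision points is hard even when the state variables are continuous. Their proof uses a system of equations to turn each revision point into a binary variable, and then imposes a subset sum constraint on those variables. We show that this conversion can be omitted, because the revision points already form a coloring of the state variables. Our contributions are as follows:
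\begin{enumerate}
\item We prove the hardness theorem by a direct reduction from set splitting. It has one continuous state variable per element, and apart from the revision constraints it never links two nodes.
\item We obtain stronger conclusions from the same argument. The problem is strongly NP-hard on every fixed tree that branches in two periods, and on all other trees the revision points can be chosen trivially. The capacity expansion problem is also hard, even with continuous capacities.
\item We give a self-contained treatment of the principal result on single-resource capacity expansion (Theorem~3 of that paper), which consists of four inequalities. We prove three as stated. For the remaining one, we give a counterexample and a sharp correction.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} states the model and the hardness theorem, Section~\ref{sec:cap} turns to capacity expansion, and Section~\ref{sec:conc} concludes. The proofs are collected in Appendix~\ref{app}.

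\section{Literature Review}\label{sec:lit}

We begin with the complexity of limited revision. The closest work is \citet{BAG}, from which we take the idea of encoding a binary choice as a choice between two revision periods on a small tree. \citet{KBSU} allow several revisions per state variable and establish NP-hardness of that more general model. \citet{BBGR} add the economic value of commitment, and write the revision constraints in terms of the most recent common ancestor of two nodes. Our observation on siblings is the simplest case of that description. \citet{WER} study a different model, in which the entire plan may be revised $K$ times along each scenario at scenario-dependent times. They prove strong NP-hardness from maximum directed cut, and they too use siblings with conflicting data to call for a revision. Their reduction has binary variables and a tree that grows with the graph.

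In capacity planning, \citet{HA} isolate a single-resource lot-sizing problem and bound its two-stage and multi-stage values through the maximum demand and the expected maximum demand. \citet{ZAS} consider plans that are fully adaptive up to a prescribed period and fixed afterwards. \citet{BAG} carry the bounds of \citet{HA} over to the adaptive two-stage model by separating purchases made before and after the revision. We use both the estimates of \citet{HA} and this separation, and we reprove what we need of them.

\section{Formulation and Complexity of the Adaptive Two-stage Model}\label{sec:model}

We first recall the model, in the notation of \citet{BAG}, and then describe the reduction.

\subsection{Scenario Tree Formulation}

Let $\Tr$ be a finite scenario tree whose root, node $1$, is in period $1$ and whose leaves are all in period $T$. We write $S_t$ for the set of nodes in period $t$, $t_n$ for the period of node $n$, $P(n)$ for the path from the root to $n$, and $\Tr(n)$ for the subtree rooted at $n$. The node probabilities $p_n$ are positive, $p_1=1$, and the probability of a non-leaf node is the sum over its children. Two distinct children of the same node are \textit{siblings}. The tree \textit{branches in period $t$} if $S_t$ contains a pair of siblings.

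Each node carries state variables $x_n\in\mathbb{R}^I$ and stage variables $y_n\in\mathbb{R}^J$. With $t_i^*$ denoting the revision point of state variable $i$, the problem is
\begin{subequations}\label{eq:ats}
\begin{align}
\min_{x,y,t^*}\quad & \sum_{n\in\Tr}p_n\,(a_n^\top x_n+b_n^\top y_n)\\
\text{s.t.}\quad & \sum_{m\in P(n)}C_{nm}x_m+D_ny_n\ge d_n,\quad x_n\in\mathcal{X}_n,\quad y_n\in\mathcal{Y}_n \qquad \forall n\in\Tr, \label{eq:base}\\
& x_{im}=x_{in}\qquad \forall m,n\in S_t,\ \ t<t_i^*,\ \ i=1,\dots,I, \label{eq:before}\\
& x_{im}=x_{in}\qquad \forall m,n\in S_t\cap\Tr(j),\ \ j\in S_{t_i^*},\ \ t\ge t_i^*,\ \ i=1,\dots,I, \label{eq:after}\\
& t^*\in\{1,\dots,T\}^I. \label{eq:times}
\end{align}
\end{subequations}
We call \eqref{eq:before}--\eqref{eq:times} the \textit{revision constraints}. Dropping them gives the multi-stage model. Fixing $t_i^*=1$ for all $i$ gives the two-stage model, in which $x_n$ depends only on the period of $n$.

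\subsection{Complexity}

In the \textit{set splitting} problem we are given nonempty sets $E_1,\dots,E_K\subseteq\{1,\dots,I\}$. We must decide whether some $R\subseteq\{1,\dots,I\}$ \textit{splits} them, meaning that every $E_k$ meets both $R$ and its complement. This problem is NP-complete (\citealp{Lov}; \citealp[problem SP4]{GJ}).

Choose siblings $u,u'$ in one period and siblings $w,w'$ in another. Take the zero objective, no stage variables, and the following system as \eqref{eq:base}:
\begin{equation}\label{eq:red}
x_{u'}=x_{w'}=0,\qquad \sum_{i\in E_k}x_{iu}\ge1,\qquad \sum_{i\in E_k}x_{iw}\ge1\qquad (k=1,\dots,K).
\end{equation}
The system says that each $E_k$ has an element revised in period $t_u$ and an element revised in period $t_w$. This yields the main theorem.

\begin{thm}\label{thm:hard}
Problem \eqref{eq:ats} is strongly NP-hard. More precisely, on any fixed tree that branches in at least two periods, deciding its feasibility is NP-hard, even if the state variables are continuous, there are no stage variables, and \eqref{eq:base} consists of single-node linear constraints with data in $\{0,\pm1\}$.
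\end{thm}

For comparison, the reduction of \citet{BAG} gives each item two variables with a shared revision point, and six equations tying the other nodes to the root. A three-case lemma shows that a root variable is then binary, and the converse direction solves the equations in each of the two feasible cases. System \eqref{eq:red} needs neither the paired variables, nor the equations, nor the lemma.

\begin{remark}
Set splitting is only a convenient starting point. To start from satisfiability, let $w$ be a child of $u$ and keep $x_{u'}=x_{w'}=0$. For each clause, require that the sum of $x_{iu}$ over its positive literals and $x_{iw}$ over its negative literals be at least $1$. The same proof applies, with $R$ as the set of true variables.
\end{remark}

The condition on the tree cannot be weakened unless $\mathrm{P}=\mathrm{NP}$.

\begin{prop}\label{prop:easy}
If the tree branches in at most one period, then some common revision point makes \eqref{eq:before} and \eqref{eq:after} vacuous. Problem \eqref{eq:ats} then reduces to the multi-stage model, which is a linear program when the sets $\mathcal{X}_n$ and $\mathcal{Y}_n$ are given by linear inequalities.
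\end{prop}

The smallest tree covered by Theorem~\ref{thm:hard} has three periods, three scenarios and six nodes.

\section{Analysis of the Capacity Expansion Model}\label{sec:cap}

This section shows that hardness persists in capacity expansion. It then bounds the value of a given revision point for a single resource.

\subsection{Problem Formulation and Complexity}

In capacity expansion, $x_n$ is the capacity bought at node $n$ and $y_n$ is its allocation. Costs and demands are nonnegative, and \eqref{eq:base} takes the form
\begin{equation}\label{eq:cap}
A_ny_n\le\sum_{m\in P(n)}x_m,\qquad B_ny_n\ge d_n,\qquad x_n\in\mathbb{Z}^I_+,\quad y_n\in\mathbb{R}^J_+\qquad\forall n\in\Tr.
\end{equation}
Let $V^{ATS}$ and $V^{MS}$ be the optimal values with and without the revision constraints. The equations $x_{u'}=x_{w'}=0$ are not of this form, but costs can enforce them.

\begin{cor}\label{cor:cap}
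It is NP-hard to decide whether $V^{ATS}=0$, even for feasible instances on a fixed six-node tree with $V^{MS}=0$ and with all costs, demands and matrix entries in $\{0,1\}$. The same holds if $x_n\in\mathbb{Z}^I_+$ is relaxed to $x_n\in\mathbb{R}^I_+$.
\end{cor}

Thus no polynomial-time algorithm has a finite multiplicative guarantee unless $\mathrm{P}=\mathrm{NP}$. This is consistent with the additive guarantee for the algorithm ATS-Relax of \citet{BAG}, whose first step solves the relaxed problem in Corollary~\ref{cor:cap}.

\subsection{Bounds for the Single-resource Problem}

For scalar costs $a_n\ge0$ and demands $\delta_n\ge0$, consider the linear program
\begin{equation}\label{eq:single}
\min\Big\{\sum_{n\in\Tr}p_na_nx_n:\ \sum_{m\in P(n)}x_m\ge\delta_n,\ \ x_n\ge0\quad\forall n\in\Tr\Big\}.
\end{equation}
Fix a revision point $t^*$, which we suppress in the notation. Let $v^M$, $v^R$ and $v^T$ be the optimal values of \eqref{eq:single} in the multi-stage model, the model with revision at $t^*$, and the two-stage model.

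Denote the smallest and largest cost by $a_*,a^*$ over the whole tree, by $\ua^-,\bar a^-$ over the periods before $t^*$, and by $\ua^+,\bar a^+$ over the periods from $t^*$ on. For the demands, put
\begin{gather*}
\delta^*=\max_{n\in\Tr}\delta_n,\qquad
\bar\delta=\sum_{n\in S_T}p_n\max_{m\in P(n)}\delta_m,\qquad
\delta^-=\max_{n:\,t_n<t^*}\delta_n,\\
M_j=\max\Big\{\delta^-,\max_{m\in\Tr(j)}\delta_m\Big\}\quad(j\in S_{t^*}),\qquad
\delta^+=\sum_{j\in S_{t^*}}p_jM_j.
\end{gather*}
If $t^*=1$, we set $\delta^-=0$ and $\ua^-=\bar a^-=a_1$. In all cases $\delta^-\le\delta^+\le\delta^*$. Finally, let
\[
U=\bar a^-\delta^-+\bar a^+(\delta^+-\delta^-),\qquad
L=\ua^-\delta^-+\ua^+(\delta^+-\delta^-),\qquad
L'=\ua^-\delta^-+a_*(\delta^+-\delta^-).
\]

\begin{thm}\label{thm:bounds}
For every revision point $t^*$,
\begin{align}
a_*\delta^*-U\ &\le\ v^T-v^R\ \le\ a^*\delta^*-L, \label{eq:TR}\\
L'-a^*\bar\delta\ &\le\ v^R-v^M\ \le\ U-a_*\bar\delta. \label{eq:RM}
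\end{align}
\end{thm}

The bounds involving $U$ come from a plan that buys only at the root and at the revision. This replaces the period-by-period plan and the telescoping sums of the original proof.

Theorem~3 of \citet{BAG} is the same statement with $L$ in place of $L'$. The two coincide if $\ua^-\ge\ua^+$, since then $a_*=\ua^+$. The original proof rests on the estimate $v^R\ge L$, whose last step multiplies an inequality by $\ua^--\ua^+$ and so needs this sign condition. Without it, a planner may buy cheaply before the revision to meet later demand. The upper bound in \eqref{eq:TR} remains true, and we prove it by comparing two plans directly. The original lower bound on $v^R-v^M$ does not.

\begin{prop}\label{prop:counter}
For any $0<\alpha<\beta$, there is an instance with $T=3$, $t^*=2$, $\ua^-=\alpha$ and $\ua^+=\beta$ such that
\[
v^R-v^M=L'-a^*\bar\delta<L-a^*\bar\delta.
\]
\end{prop}

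Hence a correction is necessary, and the corrected bound is attained. The heuristics TS-Relax and MS-Relax of \citet{BAG} use only the two inequalities involving $U$, so they are unaffected.

\section{Conclusion}\label{sec:conc}

The hardness of adaptive two-stage stochastic programming follows from the fact that a state variable can distinguish siblings in only one period. This gives a short reduction, identifies the trees on which the linear problem is hard, and applies to capacity expansion. The single-resource bounds also have short proofs, once one of them is corrected. Our capacity expansion instances use node-dependent costs that may vanish, and it would be useful to know how well the problem can be approximated when costs are positive and deterministic.

\begin{thebibliography}{9}

\bibitem[Basciftci et~al.(2024)]{BAG}
Basciftci B, Ahmed S, Gebraeel N (2024) Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. \textit{Manufacturing \& Service Operations Management} 26(6):2121--2141. First posted in June 2019 as arXiv:1906.03513. We refer to the arXiv version bearing this title.

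\bibitem[Bayraktar et~al.(2026)]{BBGR}
Bayraktar B, Bodur M, Grunow M, Kolisch R (2026) Optimizing flexibility and commitments: Partially-adaptive multi-stage matrix assembly layout design problem. arXiv:2610.27401.

\bibitem[Garey and Johnson(1979)]{GJ}
Garey MR, Johnson DS (1979) \textit{Computers and Intractability: A Guide to the Theory of NP-Completeness} (W.~H. Freeman, San Francisco).

\bibitem[Huang and Ahmed(2009)]{HA}
Huang K, Ahmed S (2009) The value of multistage stochastic programming in capacity planning under uncertainty. \textit{Operations Research} 57(4):893--904.

\bibitem[Kayac{\i}k et~al.(2024)]{KBSU}
Kayac{\i}k SE, Basciftci B, Schrotenboer AH, Ursavas E (2024) Adaptive multistage stochastic programming. arXiv:2401.07701.

\bibitem[Lov\'asz(1973)]{Lov}
Lov\'asz L (1973) Coverings and colorings of hypergraphs. \textit{Proc. Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing} (Utilitas Mathematica, Winnipeg), 3--12.

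\bibitem[Wang et~al.(2026)]{WER}
Wang C, Estes AS, Richard JPP (2026) Balancing adaptability and predictability: $K$-revision multistage stochastic programming. arXiv:2601.12166.

\bibitem[Zou et~al.(2018)]{ZAS}
Zou J, Ahmed S, Sun XA (2018) Partially adaptive stochastic optimization for electric power generation expansion planning. \textit{INFORMS Journal on Computing} 30(2):388--401.

\end{thebibliography}

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

System \eqref{eq:red} has polynomial size and the stated form. We show that it has a solution satisfying the revision constraints if and only if $E_1,\dots,E_K$ can be split.

Let $(x,t^*)$ be such a solution. Siblings agree in component $i$ before period $t_i^*$ by \eqref{eq:before}. They also agree after period $t_i^*$ by \eqref{eq:after}, since they then have the same ancestor in $S_{t_i^*}$. As $x_{u'}=x_{w'}=0$, it follows that
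\[
x_{iu}\ne0\ \Longrightarrow\ t_i^*=t_u,\qquad\qquad x_{iw}\ne0\ \Longrightarrow\ t_i^*=t_w.
\]
By \eqref{eq:red}, every $E_k$ contains an index of each kind. Since $t_u\ne t_w$, the set $R=\{i:t_i^*=t_u\}$ splits the family.

Conversely, let $R$ split the family. Put $t_i^*=t_u$ and $x_{iu}=1$ for $i\in R$, put $t_i^*=t_w$ and $x_{iw}=1$ for $i\notin R$, and set all other entries of $x$ to zero. Then \eqref{eq:red} holds. So do the revision constraints, because component $i$ vanishes outside period $t_i^*$, and in that period each set $S_{t_i^*}\cap\Tr(j)$ in \eqref{eq:after} is the single node $j$. \qed

\subsection{Proof of Proposition \ref{prop:easy}}

Let $s$ be the branching period, or $s=1$ if there is none, and take $t_i^*=s$ for all $i$. Each $S_t$ with $t<s$ is a singleton, and so is each $S_t\cap\Tr(j)$ with $j\in S_s$ and $t\ge s$. \qed

\subsection{Proof of Corollary \ref{cor:cap}}

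Let the root have children $u,u'$, let $u'$ have children $w,w'$, and give $u$ one child. Siblings are equally likely. Let $B$ be the $K\times I$ incidence matrix of $E_1,\dots,E_K$. At every node, let $A_n$ be the identity, $B_n=B$ and $b_n=\mathbf{0}$. Set $(a_n,d_n)=(\mathbf{0},\mathbf{1})$ for $n\in\{u,w\}$, and $(a_n,d_n)=(\mathbf{1},\mathbf{0})$ elsewhere.

Buying one unit of every resource at $u$ and at $w$ shows that $V^{MS}=0$. Buying one unit of every resource at the root is feasible for all revision points. The value $V^{ATS}$ is attained, being the least of the values of finitely many feasible, bounded, rational (mixed-integer) linear programs.

A solution of cost zero has $x_n=0$ for $n\notin\{u,w\}$. Neither of $u,w$ is an ancestor of the other, so at both nodes \eqref{eq:cap} gives $x_n\ge y_n$ and hence $Bx_n\ge By_n\ge\mathbf{1}$. Thus $x$ satisfies \eqref{eq:red}, and the family can be split by Appendix~\ref{app:hard}. Conversely, if the family can be split, then the integral solution built in Appendix~\ref{app:hard}, with $y=x$, is feasible and has cost zero. Both directions apply to integer and to continuous $x$. \qed

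\subsection{Proof of Theorem \ref{thm:bounds}}

The cost of a plan lies between $a_*$ and $a^*$ times its expected total purchase. In the multi-stage model, the total along a scenario is at least the largest demand on it, with equality if every node buys exactly its shortfall. In the two-stage model, all scenarios have the same total, which is therefore at least $\delta^*$. Hence, as in \citet{HA},
\begin{equation}\label{eq:bench}
a_*\bar\delta\le v^M\le a^*\bar\delta,\qquad a_*\delta^*\le v^T.
\end{equation}

Buying $\delta^-$ at the root and a further $M_j-\delta^-$ at each $j\in S_{t^*}$ is feasible with revision at $t^*$. So $v^R\le U$, and \eqref{eq:bench} gives both inequalities involving $U$.

Now take an optimal plan with revision at $t^*$. Before $t^*$ it buys the same amount $q\ge\delta^-$ in every scenario, at an expected cost $c\ge\ua^-q$. All scenarios through a node $j\in S_{t^*}$ have the same total purchase, which must be at least $M_j$. Writing $(z)_+=\max\{z,0\}$, we obtain
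\begin{equation}\label{eq:low}
v^R\ \ge\ c+\ua^+(\delta^+-q)_+\ \ge\ \ua^-\delta^-+a_*(q-\delta^-)+a_*(\delta^+-q)\ =\ L'.
\end{equation}
With \eqref{eq:bench}, this gives the lower bound in \eqref{eq:RM}.

Finally, let $q'=\min\{q,\delta^*\}\ge\delta^-$. Keep the purchases made before $t^*$, buy $\delta^*-q'$ at every node of $S_{t^*}$, and buy nothing later. This is a feasible two-stage plan, so $v^T\le c+a^*(\delta^*-q')$. Also $(\delta^+-q)_+\ge\delta^+-q'$, because $\delta^+\le\delta^*$. Subtracting the first inequality of \eqref{eq:low} yields
\begin{align*}
v^T-v^R\ &\le\ a^*(\delta^*-q')-\ua^+(\delta^+-q')\\
&\le\ a^*(\delta^*-\delta^-)-\ua^+(\delta^+-\delta^-)\ \le\ a^*\delta^*-L.
\end{align*}
The second step uses $q'\ge\delta^-$ and $a^*\ge\ua^+$, and the third uses $a^*\ge\ua^-$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Choose $0<\varepsilon\le\alpha/\beta$. The root has a single child, node $2$, whose children $3$ and $4$ have probabilities $\varepsilon$ and $1-\varepsilon$. Let $a_1=\alpha$ and $a_2=a_3=a_4=\beta$. Let $\delta_3=1$, and let all other demands be zero.

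The only nontrivial demand constraint is $x_1+x_2+x_3\ge1$, so $v^M=\min\{\alpha,\beta,\varepsilon\beta\}=\varepsilon\beta$. Revision at $t^*=2$ adds the constraint $x_3=x_4$, which raises the cost of a unit bought in period $3$ to $\beta$. Hence $v^R=\alpha$. On the other hand, $\delta^-=0$, $\delta^+=1$ and $a^*\bar\delta=\varepsilon\beta$, so $L'=\alpha$ and $L=\beta$. Therefore
\[
v^R-v^M=\alpha-\varepsilon\beta=L'-a^*\bar\delta<L-a^*\bar\delta,
\]
as claimed. \qed

\end{document}
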